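# Clock jitter and line-independent control of AC islanded microgrids: a square-root law and a jitter-tolerant design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line-independent controllers stabilize an AC Islanded microGrid (ImG) without knowledge of its power lines, provided that all Distributed Generation Units (DGUs) share a clock. We ask whether the required clock accuracy can be line-independent too. We use the linear ImG model with RLC filters, current loads, and quasi-stationary or dynamic lines, and let clock errors enter the $abc$–$dq$ transformations. The answer is negative for every linear time-invariant controller that measures the local voltage and filter current, integrates the voltage error, and has no other zero-frequency mode under short circuit. Arbitrarily small jitter destabilizes two such DGUs joined by a short enough line. For the controllers of Tucci and Ferrari-Trecate we find the exact order of the tolerable jitter. On every connected network of at least two DGUs it is $\sqrt{\ell+\rho}$ for small $\ell+\rho$, where $\ell$ scales the line impedances and $\rho\ge0$ is an integrator leak. Finally, using a capacitor current measurement and exact filter parameters, we design leak-free controllers that tolerate any jitter of amplitude below $\pi/2$ on every network.

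## 1 Introduction

One way to regulate an ImG is to give each DGU an oscillator at the nominal frequency and a decentralized voltage controller acting in the corresponding $dq$ frame [1, 2]. Tucci and Ferrari-Trecate [1] showed that such controllers can be computed without any line parameter. DGUs can therefore be added and removed in a Plug-and-Play (PnP) fashion. Passivity has since extended this guarantee to dynamic lines and richer loads [3, 4], and recent multiplier conditions cover non-passive devices [5, 6]. These certificates concern time-invariant models in a common frame.

Real clocks disagree, and their disagreement varies in time. Section 4.1 of [1] argues that this is an additive disturbance, which affects tracking but not stability, and supports the argument by simulating constant phase shifts. A clock error, however, also rotates the feedback signals, so it multiplies the state. This raises the following question: *is there a clock accuracy that guarantees stability for all lines?*

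We define the *clock margin* $\mu$ as the largest amplitude of time-varying phase error that an ImG tolerates. For the model of Section 2, we prove three results.

1. No controller in the class described in the abstract, whatever its order, has a positive line-independent margin (Theorem 1 and Corollary 1). The cause is a sum rule: if jitter damps the circulating currents at some frequencies, it must excite them at others.
2. The controllers of [1] have a margin bounded below in terms of local data and the X/R ratios, independently of the ImG size (Theorem 2). This bound matches the upper one and gives $\mu\asymp\sqrt{\ell+\rho}$ for small $\ell+\rho$. Thus the conclusion of [1] holds for constant phase shifts and fails for time-varying ones.
3. Feeding the capacitor current into the integrator removes the obstruction (Theorem 3). Like [1], the design uses exact local parameters and one global scalar.

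Clock drift has been studied for droop control [7] and for secondary frequency control [8]. The closest negative result is that decentralized integral frequency control loses its equilibria under measurement biases, a defect that leaky integrators repair (see [9] and the references there). In that setting the error is additive and the nominal system has a continuum of equilibria. Here a zero-mean error makes an exponentially stable system exponentially unstable.

The mechanism resembles the instability of slow adaptation under high-frequency excitation [10, 11], and we borrow from that literature the use of averaging with a sinusoidal probe. The elimination of the lines uses the decoupling transformation of singular perturbation theory [12]. Capacitor current feedback [13] and the Popov factor $1+\tau s$ [14] are classical as well. To our knowledge, the three results above are new.

Section 2 introduces the model. Section 3 presents the results and their consequences for PnP operations. Section 4 works out an example. The proofs of Theorems 1 and 2 are in the Appendices.

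**Notation.** The identity matrix is $\mathbb I$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ acts blockwise on stacked vectors. Symbols without an index denote stacked vectors or block-diagonal matrices. Physical units are fixed throughout. The positive constants $c$ and $m$ may change from line to line, and $a\asymp b$ means $cb\le a\le mb$.

## 2 Microgrid model

Consider $N$ DGUs on a connected graph. For a line $e$ oriented from $i$ to $i'$, let $(\Delta V)_e=V_i-V_{i'}$. In the frame rotating exactly at the nominal frequency $\omega_0$,

$$
\begin{aligned}
C_i(\dot V_i+\omega_0JV_i)&=I_i-I_{Li}-(\Delta^Tj)_i,\\
L_{ti}\dot I_i&=-V_i-Z_{ti}I_i+u_i,\\
\lambda L_e\,\tfrac{d}{dt}j_e&=-Z_ej_e+(\Delta V)_e .
\end{aligned}\tag{1}
$$

The vectors $V_i,I_i,I_{Li},u_i,j_e\in\mathbb R^2$ are the bus voltage, filter current, load current, converter voltage and line current. We set $Z_{ti}=R_{ti}\mathbb I+\omega_0L_{ti}J$ and $Z_e=R_e\mathbb I+\omega_0L_eJ$. All electrical parameters are positive. The value $\lambda=0$ gives the quasi-stationary lines of [1], and $\lambda=1$ gives dynamic lines. Every result below holds in both cases.

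The oscillator of DGU $i$ has phase $\omega_0t+\theta_i(t)$, where the *clock error* $\theta_i$ is measurable. As in [1], the oscillator drives only the coordinate transformations. The controller therefore reads $V_i^c=e^{-J\theta_i}V_i$ and $I_i^c=e^{-J\theta_i}I_i$, and its command $u_i^c$ produces $u_i=e^{J\theta_i}u_i^c$. We consider controllers of the form

$$
\dot v_i=V_{ref,i}-V_i^c-\rho v_i,\qquad (\dot\xi_i,u_i^c)=K_i\,(V_i^c,I_i^c,v_i,\xi_i).\tag{2}
$$

Here $K_i$ is a constant matrix, $\xi_i$ has any finite dimension, and $\rho\ge0$ is a leak. In [1], $\xi_i$ is absent and $\rho=0$.

The difference of two solutions solves the equations with zero loads and references, so we set these inputs to zero. Let $\eta_i=(I_i,\xi_i)$, $H_i=[\,\mathbb I\ \ 0\,]$ and $E_i(\theta)=\mathrm{diag}(e^{J\theta},\mathbb I)$. Since $Z_{ti}$ commutes with $J$, there are constant matrices $A_i,B_i,G_i$ such that

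$$
\begin{aligned}
\dot v_i&=-e^{-J\theta_i}V_i-\rho v_i,\\
\dot\eta_i&=E_i(\theta_i)\big[A_iE_i(-\theta_i)\eta_i+B_ie^{-J\theta_i}V_i+G_iv_i\big],\qquad I_i=H_i\eta_i .
\end{aligned}\tag{3}
$$

**Definition 1.** The *clock margin* $\mu$ is the supremum of the $\epsilon\ge0$ such that the ImG is exponentially stable whenever $|\theta_i(t)-\bar\theta_i|\le\epsilon$ for all $i$ and $t$, with arbitrary constants $\bar\theta_i$. If there is no such $\epsilon$, then $\mu=0$.

## 3 Clock margins of line-independent controllers

### 3.1 Local conditions

We use two alternative assumptions. The first allows different DGUs.

**Assumption 1.** For each $i$, the state $\xi_i$ is absent and

$$A_i=-D_i,\qquad B_i=-(S_i+W_i),\qquad G_i=D_iW_i,$$

where $S_i$, $W_i$ and $D_iS_i+S_iD_i^T$ are symmetric positive definite.

**Proposition 1.** *The gains obtained by solving Problem 3 of [1] satisfy Assumption 1.*

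*Proof.* Omit the index $i$. Let $F$ be the matrix of the isolated closed-loop DGU in the coordinates $(V,I,v)$, with $\theta=\rho=0$. After a rescaling, the design in [1] provides

$$Y=\mathrm{diag}\left(C^{-1}\mathbb I,\begin{bmatrix}Y_{22}&Y_{23}\\Y_{23}^T&Y_{33}\end{bmatrix}\right)>0$$

such that $Q=FY+YF^T\le0$ and $Q_{22}<0$. Since $Q_{11}=Q_{33}=0$, all off-diagonal blocks of $Q$ vanish. This gives $B=-Y_{22}$, $Y_{23}=\mathbb I$ and $A+GY_{33}=0$. Put $W=Y_{33}^{-1}$, $S=Y_{22}-W$ and $D=-A$. Then $S>0$ as a Schur complement, and $DS+SD^T=-Q_{22}>0$. ∎

Under Assumption 1, let $q_i=I_i-W_iv_i$. For $\theta_i=\rho=0$, equations (3) become $\dot v_i=-V_i$ and $\dot q_i=-S_iV_i-D_iq_i$. Hence

$$
\tfrac{d}{dt}\big(v_i^TW_iv_i+q_i^TS_i^{-1}q_i\big)\le-2V_i^TI_i-c|q_i|^2.\tag{4}
$$

The second assumption allows controllers of any order and does not require passivity.

**Assumption 2.** The DGUs and their controllers are identical, $A_1$ is nonsingular, and the isolated DGU with $\theta_1=\rho=0$ is asymptotically stable.

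Nonsingularity of $A_1$ means that, when the bus is short-circuited, the voltage integrator supplies the only modes at $s=0$.

### 3.2 A limit for integral controllers

We first study the *merged* ImG, in which all buses have the same voltage $\bar V$. It consists of

$$\Big(\sum_iC_i\Big)(\dot{\bar V}+\omega_0J\bar V)=\sum_iI_i$$

and of (3) with $V_i=\bar V$ and $\rho=0$. Let $\theta_1=\theta$, and let all other clocks be exact. We write this system as

$$\dot x=\mathcal A(\theta)x,\qquad \bar V=\mathcal Cx,\qquad \mathcal A(\theta)=\mathcal A_0+\theta\mathcal A_1+\theta^2\mathcal A_2+O(\theta^3).$$

The kernel of $\mathcal A_0$ describes constant currents circulating among the DGUs. Appendix A shows that the function $f$ below determines their total growth rate under sinusoidal jitter.

**Proposition 2.** *Let $N\ge2$ and let Assumption 1 or 2 hold. Then zero is a semisimple eigenvalue of $\mathcal A_0$, and its spectral projector $\Pi$ satisfies $\Pi\mathcal A(\theta)\Pi=0$ for all $\theta$. The function*

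$$f(s)=\mathrm{tr}\big[\Pi\mathcal A_1(s\mathbb I-\mathcal A_0)^{-1}\mathcal A_1\Pi\big]$$

*has no poles in $\mathrm{Re}\,s\ge0$, and*

$$\int_0^\infty\mathrm{Re}f(\mathrm i\nu)\,d\nu=0,\qquad f'(0)\ne0.\tag{5}$$

*Consequently, $\mathrm{Re}f(\mathrm i\nu)>0$ on an open interval of frequencies $\nu>0$.*

*Proof.* In both cases $A_i$ is nonsingular. Put $W_i=-H_iA_i^{-1}G_i$, which agrees with the notation of Assumption 1, and define

$$W_\Sigma=\sum_iW_i,\qquad \Omega=W_1-W_1W_\Sigma^{-1}W_1.$$

*Step 1.* We show that $W_\Sigma$ is nonsingular, that $\mathcal Ce^{\mathcal A_0t}\to0$, and that $\mathrm{tr}(W_\Sigma^{-1}J\Omega J)\neq0$.

Under Assumption 1, $W_\Sigma>0$ and $\Omega=(W_1^{-1}+(W_\Sigma-W_1)^{-1})^{-1}>0$. The trace is negative because $J\Omega J=-J^T\Omega J$. By (4), the function $\sum_i(C_i|\bar V|^2+v_i^TW_iv_i+q_i^TS_i^{-1}q_i)$ has derivative at most $-c|q|^2$. Since $q\equiv0$ forces $\bar V\equiv0$, LaSalle's principle gives $\bar V\to0$.

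Under Assumption 2, $\bar V$ and the means of the $v_i$ and $\eta_i$ obey the equations of the isolated DGU, so $\bar V\to0$. If $W_1a=0$, then $(V,v,\eta)=(0,a,-A_1^{-1}G_1a)$ is an equilibrium of that DGU, so $a=0$. Finally, $JW_1J=-\det(W_1)W_1^{-T}$ gives

$$\mathrm{tr}(W_\Sigma^{-1}J\Omega J)=-\frac{N-1}{N^2}\det(W_1)\,\mathrm{tr}(W_1^{-1}W_1^{-T})\ne0.$$

*Step 2.* The kernel of $\mathcal A_0$ is given by

$$\bar V=0,\qquad \eta_i=-A_i^{-1}G_iv_i,\qquad \sum_iW_iv_i=0,$$

and has dimension $2N-2$. The image of $\mathcal A_0$ lies in $\{v_1=\dots=v_N\}$, and equals this subspace by a dimension count. Kernel and image intersect trivially because $W_\Sigma$ is nonsingular. So zero is semisimple, and $\Pi x$ is the kernel vector with integrator states $v_i-W_\Sigma^{-1}\sum_kW_kv_k$.

In particular, $\Pi x$ depends only on the integrator states of $x$. If $x$ is in the kernel, then $\bar V=0$, and the integrator components of $\mathcal A(\theta)x$ vanish. Hence $\Pi\mathcal A(\theta)\Pi=0$.

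*Step 3.* The integrator components of $\mathcal A_1x$ are $(J\bar V,0,\dots,0)$. Thus $\Pi\mathcal A_1=\mathcal R\mathcal C$, where for $a\in\mathbb R^2$ the kernel vector $\mathcal Ra$ has $I_1=\Omega Ja$. It follows that $f$ is the Laplace transform of

$$h(t)=\mathrm{tr}\big[\mathcal Ce^{\mathcal A_0t}\mathcal A_1\mathcal R\big].$$

This function decays exponentially by Step 1. The capacitor equation does not contain $\theta$, so $\mathcal C\mathcal A_1=0$. Therefore $h(0)=0$ and $f(s)=O(s^{-2})$ at infinity. Since $2\,\mathrm{Re}f(\mathrm i\nu)$ is the Fourier transform of $h(|t|)$, Fourier inversion at $t=0$ gives the integral in (5).

*Step 4.* By (3), the only nonzero component of $\mathcal A_1\mathcal Ra$ is the $\eta_1$ component, which equals $-A_1H_1^TJ\Omega Ja$. Solve $(s\mathbb I-\mathcal A_0)x=\mathcal A_1\mathcal Ra$ for small $s\neq0$. We have $v_i=-\bar V/s$. Eliminating the $\eta_i$ from the capacitor equation gives

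$$\big(s^{-1}W_\Sigma+O(1)\big)\bar V=(\mathbb I+O(s))J\Omega Ja.$$

Hence $f'(0)=\mathrm{tr}(W_\Sigma^{-1}J\Omega J)\ne0$. Thus $h\not\equiv0$, and so $\mathrm{Re}f(\mathrm i\nu)\not\equiv0$. Being continuous with zero integral, this function is positive on an interval. ∎

The next theorem transfers this effect to lines of nonzero impedance. *Scaling the lines by $\ell$* means replacing each $(R_e,L_e)$ with $(\ell R_e,\ell L_e)$.

**Theorem 1.** *Fix an ImG (1)–(2) with $N\ge2$ that satisfies Assumption 1 or 2. There exist $\nu,c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and the lines are scaled by $\ell>0$, with*

$$\ell+\rho\le c\,\epsilon^2,$$

*then the clock errors $\theta_1=\epsilon\cos\nu t$, $\theta_2=\dots=\theta_N=0$ produce an exponentially growing solution.*

The proof is in Appendix A. The frequency $\nu$ does not depend on $\epsilon$, so bounds on the derivatives of the clock error do not prevent the instability.

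**Corollary 1.** *Take any DGU with a controller (2) such that $\rho=0$ and $A_1$ is nonsingular. Join two copies by a line with any fixed X/R ratio. Then $\mu\to0$ as the line impedance tends to zero.*

*Proof.* If the isolated DGU is asymptotically stable, apply Theorem 1. Otherwise there is a nondecaying solution with exact clocks, equal DGU states and no line current, so $\mu=0$. ∎

### 3.3 A guaranteed margin

For the controllers of [1], the exponent in Theorem 1 is optimal. Define

$$\gamma=\max_i\sum_{e\text{ incident to }i}R_e^{-1}.$$

**Theorem 2.** *Let Assumption 1 hold and let $\kappa\ge1$. Suppose that $C_i$ and the eigenvalues of $W_i$, $S_i$ and $D_iS_i+S_iD_i^T$ lie in $[\kappa^{-1},\kappa]$. Suppose also that $\|D_i\|\le\kappa$ and $L_e/R_e\le\kappa$. There is $c>0$, depending only on $\kappa$ and $\omega_0$, such that for $0\le\rho\le c$*

$$\mu\ge c\sqrt{\rho+\frac1{1+\gamma}}.$$

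The proof is in Appendix B. Every fixed ImG satisfying Assumption 1 meets these bounds for some $\kappa$. With $\rho=0$, it is therefore stable under all constant phase shifts.

**Corollary 2.** *Fix an ImG with $N\ge2$ that satisfies Assumption 1, and scale its lines by $\ell$. Then $\mu\asymp\sqrt{\ell+\rho}$ for all sufficiently small $\ell+\rho$.*

*Proof.* Scaling preserves $L_e/R_e$ and divides $\gamma$ by $\ell$. Theorem 2 gives the lower bound and Theorem 1 the upper bound. ∎

**Remark 1.** For these controllers and bounded X/R ratios, a leak of order $\epsilon^2$ is thus necessary and sufficient for a small line-independent margin $\epsilon$. Its price is the steady-state voltage error $\rho v_i$.

### 3.4 Design of jitter-tolerant controllers

The sum rule (5) holds because the clock has no direct effect on the derivative of the integrated signal. To escape it, we integrate a different signal.

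Fix $\tau>0$, common to all DGUs, and any local scalars $w_i,g_i>0$. Suppose that the capacitor current $I_{Ci}=C_i(\dot V_i+\omega_0JV_i)$ is also measured, and let $I_{Ci}^c=e^{-J\theta_i}I_{Ci}$. Replace (2) with

$$
\begin{aligned}
y_i^c&=V_i^c+\tau\big(I_{Ci}^c/C_i-\omega_0JV_i^c\big),\\
\dot v_i&=V_{ref,i}-y_i^c,\\
u_i^c&=V_i^c+Z_{ti}I_i^c+\frac{L_{ti}}{\tau}\big(w_iv_i-g_iy_i^c-I_i^c\big).
\end{aligned}\tag{6}
$$

**Theorem 3.** *Consider any ImG (1) with the controllers (6). Suppose that each $\theta_i$ is the sum of a Lipschitz function and a measurable function bounded in modulus by some $\epsilon<\pi/2$. Then the ImG is exponentially stable. In particular, $\mu\ge\pi/2$. With exact clocks and constant loads and references, $V_i\to V_{ref,i}$.*

*Proof.* Set the inputs to zero. Put $y_i=e^{J\theta_i}y_i^c=V_i+\tau\dot V_i$ and $k=j+\tau\frac{d}{dt}j$. By (6),

$$I_i+\tau\dot I_i=w_ie^{J\theta_i}v_i-g_iy_i.$$

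Applying $1+\tau\frac d{dt}$ to the capacitor and line equations gives

$$
\begin{aligned}
C_i(\dot y_i+\omega_0Jy_i)&=w_ie^{J\theta_i}v_i-g_iy_i-(\Delta^Tk)_i,\\
\lambda L_e\dot k_e&=-Z_ek_e+(\Delta y)_e,\\
\dot v_i&=-e^{-J\theta_i}y_i .
\end{aligned}\tag{7}
$$

Let $\mathcal V=\sum_i(C_i|y_i|^2+w_i|v_i|^2)+\lambda\sum_eL_e|k_e|^2$. The clock terms cancel in its derivative:

$$\dot{\mathcal V}=-2\sum_ig_i|y_i|^2-2\sum_eR_e|k_e|^2.$$

Let $\Lambda$ bound the Lipschitz constants, and choose $T>0$ with $\Lambda T+\epsilon<\pi/2$. On any interval of length $T$, the phase $\theta_i$ stays within $\Lambda T+\epsilon$ of a constant. The integral of $e^{J\theta_i}$ over the interval therefore has singular values at least $T\cos(\Lambda T+\epsilon)$.

Fix $t$ and put $\delta=\mathcal V(t)-\mathcal V(t+2T)$. On $[t,t+2T]$, the $L^2$ norms of $y$ and $k$ are at most $m\sqrt\delta$. Hence $|v(\cdot)-v(t)|\le m\sqrt\delta$ on this interval. For $t'\in[t,t+T]$, integrating the first equation of (7) over $[t',t'+T]$ yields

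$$|v(t)|\le m\big(|y(t')|+|y(t'+T)|+\sqrt\delta\big).$$

Averaging over $t'$ gives $|v(t)|\le m\sqrt\delta$. Therefore

$$2T\,\mathcal V(t+2T)\le\int_t^{t+2T}\mathcal V\le m\big(\mathcal V(t)-\mathcal V(t+2T)\big),$$

with $m$ independent of $t$. So $\mathcal V$ decays exponentially. The states $V$, $j$ and $I$ are outputs of the filter $1/(1+\tau s)$ driven by signals of size $O(\sqrt{\mathcal V})$, and they decay exponentially too.

With exact clocks and constant inputs, the state converges to an equilibrium. There $\dot V_i=\dot v_i=0$, so $V_i=y_i=V_{ref,i}$. ∎

**Remark 2.** Theorem 3 covers constant frequency offsets of any size. It does not make synchronization unnecessary. Each DGU follows a reference defined by its own clock, so large phase differences can still cause large, although bounded, line currents.

### 3.5 PnP operations

With the controllers (6), plugging in or unplugging a DGU requires no retuning, and each resulting island has $\mu\ge\pi/2$.

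With the controllers of [1], plug-in operations can drive the margin to zero even if no line is short.

**Corollary 3.** *Place identical DGUs satisfying Assumption 1, with $\rho=0$, on a connected $n$-regular bipartite graph with identical fixed lines. Then $\mu\asymp n^{-1/2}$ for large $n$, with constants independent of the graph.*

*Proof.* Theorem 2 gives the lower bound, since $\gamma=n/R_e$. For the upper bound, give the same state and clock to all DGUs on the same side, and the same current to all lines, oriented from one side to the other. These solutions obey the equations of two DGUs joined by one line scaled by $1/n$. Apply Theorem 1. ∎

## 4 An analytical example

Take two identical DGUs with capacitance $C$ and gains $W_i=w\mathbb I$, $S_i=\sigma\mathbb I$, $D_i=d\mathbb I$, where $w,\sigma,d>0$. Then $\Omega=\frac w2\mathbb I$. Carrying out Step 4 of Proposition 2 exactly gives

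$$f(s)=-\frac{wd}4\sum_\pm\frac1{\chi_\pm(s)},\qquad \chi_\pm(s)=(s+d)\Big(C(s\pm\mathrm i\omega_0)+\frac ws\Big)+\sigma .$$

Since $\mathrm{Re}\,\chi_\pm(\mathrm i\nu)=w+\sigma-C\nu(\nu\pm\omega_0)$, for $\nu>0$ we obtain

$$
\begin{aligned}
C\nu(\nu+\omega_0)<w+\sigma\ &\Longrightarrow\ \mathrm{Re}f(\mathrm i\nu)<0,\\
C\nu(\nu-\omega_0)>w+\sigma\ &\Longrightarrow\ \mathrm{Re}f(\mathrm i\nu)>0 .
\end{aligned}
$$

The LaSalle argument in Step 1 also shows that $\mathcal A_0$ has no nonzero imaginary eigenvalue. By Appendix A, every frequency in the second range can therefore be used in Theorem 1. For $C=25\,\mu\mathrm F$, $w+\sigma=10^3\,\mathrm H^{-1}$ and a 50 Hz grid, this range contains all frequencies above 1.04 kHz.

The instability is a worst-case effect. It uses jitter at suitable frequencies and line impedances of order $\epsilon^2$. It limits what a line-independent guarantee can promise, and does not imply that a typical installation is unstable.

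## 5 Conclusions

For the integral controllers of Corollary 1, no clock accuracy guarantees stability on all lines. For the design of [1], the admissible jitter on short lines scales as the square root of the line impedance plus the integrator leak. One additional current measurement gives a margin of at least $\pi/2$ on every network and preserves exact nominal tracking. We have not treated clock errors that also alter the integration step of the controller, or uncertain filter parameters in (6).

## Appendix A. Proof of Theorem 1

We need two preliminary results. The first concerns weakly coupled periodic systems.

**Proposition 3.** *Consider on $[0,T]$ a linear system with a $2\times2$ block structure. Suppose that the off-diagonal blocks have norms at most $b_1$ and $b_2$, where $0<b_1b_2\le1$. Suppose that the forward transition matrices of the diagonal blocks are bounded by $m$, and let $\Phi_1,\Phi_2$ be their values over $[0,T]$. Then the full transition matrix $\Phi$ over $[0,T]$ satisfies, coefficientwise,*

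$$\det(z\mathbb I-\Phi)=\det(z\mathbb I-\Phi_1)\det(z\mathbb I-\Phi_2)+O(b_1b_2).$$

*The implied constant depends only on $m$, $T$ and the dimension.*

*Proof.* Rescale the second variable so that both off-diagonal blocks have norm at most $\sqrt{b_1b_2}$. By variation of constants and Gronwall's inequality, the off-diagonal blocks of $\Phi$ are $O(\sqrt{b_1b_2})$ and its diagonal blocks are $\Phi_k+O(b_1b_2)$. Each term in the expansion of the determinant contains equally many entries from the two off-diagonal blocks. ∎

The second result concerns the lines. Here $R,L,Z$ denote their unscaled parameters. Write $V_i=\bar V+\tilde V_i$ with $\sum_iC_i\tilde V_i=0$. Let $\zeta=\tilde V$ if $\lambda=0$, and $\zeta=(\tilde V,\iota)$ with $\iota=\sqrt\ell\,j$ if $\lambda=1$. Use the norm

$$\|\zeta\|^2=\sum_iC_i|\tilde V_i|^2+\lambda\sum_eL_e|\iota_e|^2.$$

Let $\Gamma\zeta=\tilde V$, so that the adjoint $\Gamma^*$ is the natural embedding. For zero filter currents, the capacitor and line equations read $\dot\zeta=\mathcal N\zeta$, where $\mathcal N$ depends on $\ell$.

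**Proposition 4.** *There is $\alpha>0$ such that, for all small $\ell$, the eigenvalues of $\mathcal N$ have real part at most $-\alpha$. Moreover, $\|e^{\mathcal Nt}\|\le1$ for $t\ge0$, and*

$$\mathcal N^{-1}\Gamma^*=O(\sqrt\ell),\qquad \Gamma\mathcal N^{-1}=O(\sqrt\ell),\qquad \Gamma\mathcal N^{-1}\Gamma^*=O(\ell).\tag{8}$$

*Proof.* For $\lambda=0$, the matrix $\mathcal N$ equals

$$\mathcal Q=-\omega_0J-\ell^{-1}C^{-1}\Delta^TZ^{-1}\Delta.$$

Since the graph is connected, $\langle\tilde V,\mathcal Q\tilde V\rangle\le-c\|\tilde V\|^2/\ell$. Thus $\mathcal Q^{-1}=O(\ell)$, and all claims follow.

For $\lambda=1$,

$$\mathcal N(\tilde V,\iota)=\big(-\omega_0J\tilde V-\ell^{-1/2}C^{-1}\Delta^T\iota,\ \ L^{-1}(\ell^{-1/2}\Delta\tilde V-Z\iota)\big).$$

Hence $\langle\zeta,\mathcal N\zeta\rangle=-\sum_eR_e|\iota_e|^2\le0$, which bounds $e^{\mathcal Nt}$. The equation $\mathcal N\zeta=(b_1,b_2)$ is equivalent to

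$$\mathcal Q\tilde V=b_1-\ell^{-1/2}C^{-1}\Delta^TZ^{-1}Lb_2,\qquad \iota=Z^{-1}(\ell^{-1/2}\Delta\tilde V-Lb_2).$$

Together with $\mathcal Q^{-1}=O(\ell)$, this gives (8).

Since $\mathcal N$ commutes with $J$, its eigenvalues have the same real parts as those of $\mathcal N+\omega_0J$. Put $\alpha=\min_eR_e/(2L_e)$, and suppose that $\mathcal N+\omega_0J$ has an eigenvalue $s$ with $\mathrm{Re}\,s>-\alpha$. Its eigenvector satisfies $(R+sL)\iota=\ell^{-1/2}\Delta\tilde V$, so both $\tilde V$ and $\iota$ are nonzero. It also satisfies

$$s\|\tilde V\|^2+\sum_e(R_e+\bar sL_e)|\iota_e|^2=0.$$

If $s$ is not real, the imaginary part gives $\|\tilde V\|^2=\sum_eL_e|\iota_e|^2$. The real part then gives $\sum_e(R_e+2L_e\mathrm{Re}\,s)|\iota_e|^2=0$, which is impossible. If $s$ is real, then $s<0$ and

$$\alpha\|\tilde V\|^2\ge\ell^{-1}\sum_e|(\Delta\tilde V)_e|^2/R_e\ge c\|\tilde V\|^2/\ell,$$

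which is impossible for small $\ell$. ∎

### A.1 Proof of Theorem 1

By Proposition 2, we can choose $\nu>0$ such that $\mathrm{Re}f(\mathrm i\nu)>0$ and no nonzero eigenvalue of $\mathcal A_0$ belongs to $\mathrm i\nu\mathbb Z$. The second condition excludes only countably many values. Let $T=2\pi/\nu$ and $\theta=\epsilon\cos\nu t$.

Let $p$ be the characteristic polynomial of the transition matrix of the ImG over one period. Invertible $T$-periodic changes of variables preserve $p$. We will show that $p$ has a root outside the unit circle. All estimates are uniform for small $\epsilon$, $\ell$ and $\rho$.

*Step 1: eliminating the lines.* Let $x$ collect $\bar V$ and all $v_i,\eta_i$. The ImG has the form

$$\dot x=\big(\mathcal A(\theta)+O(\rho)\big)x+\mathcal U(\theta)\Gamma\zeta,\qquad \dot\zeta=\mathcal N\zeta+\Gamma^*\mathcal Ex.$$

Here $\mathcal U$ is smooth, $\mathcal E$ is constant, and neither depends on $\ell$ or $\rho$. Define

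$$\mathcal K=\mathcal N^{-1}\Gamma^*\mathcal E,\qquad \mathcal M(t)=\mathcal U(\theta(t))\Gamma\mathcal N^{-1}.$$

By (8), the matrices $\mathcal K$, $\mathcal M$ and $\dot{\mathcal M}$ are $O(\sqrt\ell)$, and $\Gamma\mathcal K=O(\ell)$. With $\hat\zeta=\zeta+\mathcal Kx$, we obtain

$$\dot x=\mathcal A^\sharp x+\mathcal U\Gamma\hat\zeta,\qquad \dot{\hat\zeta}=\mathcal N\hat\zeta+\mathcal K\dot x,\qquad \mathcal A^\sharp=\mathcal A(\theta)+O(\ell+\rho).$$

With $\hat x=x-\mathcal M\hat\zeta$, we have $\dot{\hat x}=\mathcal A^\sharp x-\dot{\mathcal M}\hat\zeta-\mathcal M\mathcal K\dot x$. The system matrix in the variables $(\hat x,\hat\zeta)$ is therefore

$$\begin{bmatrix}\mathcal A(\theta)+O(\ell+\rho)&O(\sqrt\ell)\\O(\sqrt\ell)&\mathcal N+O(\sqrt\ell)\end{bmatrix}.$$

Propositions 3 and 4 give

$$p=p_0\,p_3+O(\ell+\rho).\tag{9}$$

Here $p_0$ is the corresponding polynomial of the merged ImG, and $p_3$ is the characteristic polynomial of a matrix $e^{\mathcal NT}+O(\sqrt\ell)$.

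*Step 2: isolating the circulating currents.* Let

$$X(t)=\mathrm{Re}\big[e^{\mathrm i\nu t}(\mathrm i\nu\mathbb I-\mathcal A_0)^{-1}\big]\mathcal A_1\Pi.$$

Then $X\Pi=X$ and $\dot X=\mathcal A_0X+\cos(\nu t)\mathcal A_1\Pi$. In the merged ImG, substitute $x=(\mathbb I+\epsilon X)\tilde x$. The new system matrix is

$$\tilde{\mathcal A}=(\mathbb I+\epsilon X)^{-1}\big[\mathcal A(\theta)(\mathbb I+\epsilon X)-\epsilon\dot X\big]=\mathcal A_0+O(\epsilon).$$

The terms of order zero and one cancel in $\tilde{\mathcal A}\Pi$, leaving

$$\tilde{\mathcal A}\Pi=\epsilon^2\big[\cos^2(\nu t)\mathcal A_2\Pi+\cos(\nu t)\mathcal A_1X\big]+O(\epsilon^3).$$

Split the state space into the kernel and the image of $\mathcal A_0$. The off-diagonal blocks of $\tilde{\mathcal A}$ are $O(\epsilon)$ and $O(\epsilon^2)$. Since $\Pi\mathcal A_2\Pi=0$, the kernel block is $\epsilon^2\cos(\nu t)\Pi\mathcal A_1X+O(\epsilon^3)$. Its transition matrix over one period is $\Phi_1=\mathbb I+O(\epsilon^2)$, and

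$$\mathrm{tr}(\Phi_1-\mathbb I)=\tfrac T2\,\epsilon^2\,\mathrm{Re}f(\mathrm i\nu)+O(\epsilon^3).$$

By Proposition 3 and (9),

$$p=p_1p_2p_3+O(\epsilon^3+\ell+\rho).$$

Here $p_1(z)=\det(z\mathbb I-\Phi_1)$, and $p_2$ is the characteristic polynomial of a matrix within $O(\epsilon)$ of the restriction of $e^{\mathcal A_0T}$ to the image of $\mathcal A_0$.

*Step 3: locating a root.* By the choice of $\nu$, this restriction does not have the eigenvalue 1. The eigenvalues of $e^{\mathcal NT}$ have modulus at most $e^{-\alpha T}$. So there is a fixed $r>0$ such that, for small parameters, $|p_2p_3|\ge c$ on the disc $|z-1|\le r$. All roots of $p_1$ lie inside this disc, and $|p_1|\ge c$ on its boundary. All these polynomials have bounded coefficients.

The sum of $z-1$ over the roots of $p$ in the disc is therefore

$$\frac1{2\pi\mathrm i}\oint_{|z-1|=r}(z-1)\frac{p'(z)}{p(z)}\,dz=\tfrac T2\,\epsilon^2\,\mathrm{Re}f(\mathrm i\nu)+O(\epsilon^3+\ell+\rho).$$

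This is positive when $\epsilon\le\epsilon_0$ and $\ell+\rho\le c\epsilon^2$, for sufficiently small $\epsilon_0$ and $c$. Some Floquet multiplier then has real part greater than 1, and the corresponding solution grows exponentially. ∎

## Appendix B. Proof of Theorem 2

Here $c$ and $m$ depend only on $\kappa$ and $\omega_0$. We assume $\rho\le1$ and put $\beta=(\rho+(1+\gamma)^{-1})^{1/2}\le\sqrt2$.

*Step 1: a feedback representation.* Replace $v_i$ with $e^{J\bar\theta_i}v_i$, and conjugate $W_i,S_i,D_i$ by the same rotation. This removes $\bar\theta_i$ and preserves the hypotheses. We may thus assume $|\theta_i|\le\epsilon$. With $q=I-Wv$, the ImG consists of the line equations and

$$
\begin{aligned}
C(\dot V+\omega_0JV)&=Wv+q-\Delta^Tj,\\
\dot v&=-V-\rho v+\delta_1,\\
\dot q&=-SV-Dq+\delta_2 .
\end{aligned}\tag{10}
$$

From (3) and $\|e^{J\theta_i}-\mathbb I\|\le\epsilon$, the perturbations satisfy

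$$|\delta_1|\le\epsilon|V|,\qquad |\delta_2|\le m(\epsilon+\rho)(|V|+|q|+|v|).\tag{11}$$

For $\delta_1=\delta_2=0$, the function $V^TCV+v^TWv+q^TS^{-1}q+\lambda\sum_eL_e|j_e|^2$ has derivative at most $-c|q|^2-2\sum_eR_e|j_e|^2$. If $q\equiv0$ and $j\equiv0$, then $V\equiv0$, and hence $v\equiv0$. By LaSalle's principle, the state matrix of (10) is Hurwitz.

*Step 2: a uniform impedance bound.* Regard $\delta_1,\delta_2$ as inputs and take $s=\mathrm i\omega\ne0$. Eliminating $v$, $q$ and $j$ gives

$$\mathcal YV=\frac{W\delta_1}{s+\rho}+(s\mathbb I+D)^{-1}\delta_2,\tag{12}$$

where

$$\mathcal Y=C(s\mathbb I+\omega_0J)+\frac W{s+\rho}+(s\mathbb I+D)^{-1}S+\mathcal Y_L,\qquad \mathcal Y_L=\Delta^T(Z+\lambda sL)^{-1}\Delta .$$

We claim that

$$\|\mathcal Y^{-1}\|\le m\min(1,|s+\rho|).\tag{13}$$

For a complex unit vector $a$, put

$$\psi=a^*\mathcal Ya,\qquad \psi_L=a^*\mathcal Y_La,\qquad b=(s\mathbb I+D)^{-1}Sa.$$

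Substituting $a=S^{-1}(s\mathbb I+D)b$ gives

$$\mathrm{Re}\,a^*b=\tfrac12b^*(D^TS^{-1}+S^{-1}D)b\ge c|b|^2.$$

Hence $|b|\le m$, and so $\|(s\mathbb I+D)^{-1}\|\le m$. We also have $|b|\ge c/(1+|\omega|)$.

With $k=(Z+\lambda sL)^{-1}\Delta a$, we have $\psi_L=k^*(Z+\lambda sL)^*k$ and $\mathrm{Re}\,\psi_L=\sum_eR_e|k_e|^2$. The bound on $L_e/R_e$ then gives $|\psi_L|\le m(1+|\omega|)\,\mathrm{Re}\,\psi_L$.

All four terms of $\psi$ have nonnegative real part. It follows that

$$|\psi|\ge\frac c{(1+|\omega|)^2},\qquad |\psi|\ge\frac{c\,|\psi-\psi_L|}{1+|\omega|}.\tag{14}$$

For large $|\omega|$, the capacitor term dominates $\psi-\psi_L$, and the second bound gives $|\psi|\ge c$. For small $|s+\rho|$, the integrator term dominates, and the same bound gives $|\psi|\ge c/|s+\rho|$. In the remaining range, $|\omega|$ and $|s+\rho|^{-1}$ are bounded and we use the first bound in (14). Thus $|\psi|\ge c\max(1,|s+\rho|^{-1})$, which proves (13).

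*Step 3: gains of (10).* From (12), (13) and the equation for $q$,

$$|V|\le m\big(|\delta_1|+\min(1,|s+\rho|)\,|\delta_2|\big),\qquad |q|\le m(|\delta_1|+|\delta_2|).$$

We estimate $v=(\delta_1-V)/(s+\rho)$ by superposition. If $\delta_1=0$, then $|v|\le m|\delta_2|$. If $\delta_2=0$, then $|v|\le m|\delta_1|/|s+\rho|$. In this second case, and for $|\omega|\le1$, the first equation of (10) and $\|\mathcal Y_L\|\le2\gamma$ also give $|v|\le m(1+\gamma)|\delta_1|$.

Since $\min(\rho^{-1},1+\gamma)\le2\beta^{-2}$, at all frequencies we have

$$|v|\le m\big(\beta^{-2}|\delta_1|+|\delta_2|\big).$$

Consequently, the transfer matrix from $\hat\delta=(\beta^{-1}\delta_1,\delta_2)$ to $o=(V,q,\beta v)$ has $H_\infty$ norm less than a constant $m_1$, which depends only on $\kappa$ and $\omega_0$.

*Step 4: small gain.* By the strict bounded real lemma [15], there is a positive definite quadratic form $\mathcal V$ of the state of (10) such that

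$$\dot{\mathcal V}\le m_1^2|\hat\delta|^2-|o|^2-c'\mathcal V,$$

where $c'>0$ may depend on the ImG. By (11) and $\rho/\beta\le\sqrt\rho$,

$$|\hat\delta|\le m\big(\epsilon/\beta+\sqrt\rho\big)|o|.$$

For $\epsilon\le c\beta$ and $\rho\le c$, with $c$ small enough, this gives $m_1|\hat\delta|\le|o|$. Hence $\dot{\mathcal V}\le-c'\mathcal V$ for all admissible clock errors. ∎
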